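# A Converse to Simulated Annealing for Local Stochastic Recursive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider memoryless constant stepsize algorithms for minimizing Morse functions on a torus of dimension at least two. Their steps are nondegenerate and light-tailed, and may otherwise depend in any way on the objective near the current point. Suppose that such an algorithm, in the small-step limit, always selects a local minimum according to a fixed score, such as value or flatness. We show that, on the exponential scale, its stationary law gives the local minima Boltzmann weights for a monotone transform of the objective, and that its barriers are at least those of simulated annealing for this transform. Among descent algorithms, those that always find the global minimum are characterized by one pointwise identity. An algorithm that ignores additive constants in the objective, and always concentrates exponentially on the global minimum, cannot improve the time-accuracy exponent of the Langevin algorithm.

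**Key Words.** Stochastic algorithms, constant stepsize, state-dependent noise, simulated annealing, large deviations, flat minima.

## 1. Introduction

Borkar and Mitter (Ref. 1) analyzed constant stepsize versions of the Gelfand–Mitter algorithm (Ref. 2) for minimizing a function $U$. The most general version that they mention is

$$X_{k+1}=X_k+a(h(X_k)+M_k)+\sqrt a\,b\,\sigma(X_k)W_k, \tag{1}$$

with measurement errors $M_k$ and independent standard Gaussian vectors $W_k$. They compare its long-run law with that of

$$dX(t)=h(X(t))\,dt+b\,\sigma(X(t))\,dW(t). \tag{2}$$

The Langevin algorithm is the case $h=-\nabla U$, $\sigma=I$. Its stationary density is proportional to $\exp(-2U/b^2)$. Thus a rule that inspects $U$ only at the current point locates the global minimum as $b\to0$, whatever the landscape. The price is an exponentially long stay in each local minimum.

The last remark of Ref. 1 suggests gaining speed by raising the noise where the gradient is small. Related devices are now common: the gradient is clipped or preconditioned, or the noise is shaped by the Hessian. Sometimes the hope is speed, and sometimes it is a preference for flat minima (Ref. 3). This raises a general question. Which local rules come with a selection guarantee that holds for every objective, and can any of them be essentially faster than the Langevin algorithm?

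For a given rule and a given objective, the Freidlin–Wentzell theory expresses the stationary weights through an optimization over paths and spanning trees (Refs. 4–6). Azizian, Iutzeler, Malick, and Mertikopoulos (Ref. 7) have carried this out for stochastic gradient descent. Sufficient conditions for selecting the global minimum are also known. They include weak reversibility (Ref. 8), a drift matched to the noise covariance (Ref. 9), and a noise level that depends on the value of $U$ (Ref. 10). Sharp limits on speed are known once the dynamics is assumed to be of Boltzmann type (Refs. 8, 11, and 12). In the negative direction, the closest idea is Landauer's blowtorch argument (Ref. 13): heating the region between two states changes their relative stability. It shows that particular rules fail, but leaves open whether a more elaborate use of local information can compensate. Axiomatic derivations of the Boltzmann law, such as Ref. 14, start from independence of subsystems and do not concern dynamics. We know of no earlier converse covering all local rules.

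We prove such a converse. The setting is a torus of dimension $d\ge2$, and the algorithms are Markov chains with small, nondegenerate, light-tailed steps. The law of a step may depend on the position, the value, any number of derivatives, or values at nearby trial points. No reversibility is assumed. For this class, we obtain three results.

(a) Suppose that the algorithm always selects the local minimum that is best for some fixed score, in the sense of Section 2. Then its stationary weights at local minima are $\exp\{-[\phi(U)-\phi(\min U)+o(1)]/a\}$, along a suitable limit $a\to0$. The nondecreasing function $\phi$ is the same for all objectives. In particular, selection by the trace or determinant of the Hessian cannot be enforced at an exponential rate.

(b) A descent algorithm with steps $aZ$ always finds the global minimum if, and only if,
$$E\exp\big(\beta(U)\langle\nabla U,Z\rangle\big)=1$$
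in the small-step limit, for a positive continuous function $\beta$ of the value alone. For (2) with $h=-\nabla U$, this excludes every nonconstant scalar noise level that depends on $|\nabla U|$ alone.

(c) In the situation of (a), escape from each local minimum is at least as slow, on the exponential scale, as for simulated annealing applied to $\phi(U)$. If the rule ignores additive constants in $U$, then $\phi$ is affine. If it also concentrates exponentially, it cannot improve the Langevin tradeoff between time and accuracy on any landscape.

The proof uses narrow wells as probes. Digging a well inside a small ball hardly changes the stationary weight ratios outside it, however the algorithm behaves inside. Comparing two such wells then forces the stationary weight of a point to be a local quantity.

Section 2 states the assumptions. Section 3 contains the estimates on stationary laws, and Section 4 the main theorems.

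## 2. Preliminaries

Let $T=R^d/Z^d$ with $d\ge2$. Let $\mathcal M$ be the set of Morse functions on $T$, i.e., smooth functions whose critical points are all nondegenerate. "Near $F$" means on a neighborhood of $F$. A quantity is *negligible* if it is $O(e^{-N/a})$ as $a\to0$, for every $N$.

An algorithm assigns to each $U\in\mathcal M$ and each small $a>0$ a Markov chain

$$X_{k+1}=X_k+aZ_k \tag{3}$$

on $T$, with kernel $P=P_a^U$. Given $X_k=x$, the step $Z_k\in R^d$ has law $\alpha(x)\delta_0+p(x,z)\,dz$, where $\alpha$ and $p$ depend on $U$ and $a$. We call it a *local algorithm* if the following two conditions hold.

**(A1)** For each $U$, there are constants $c>0$ and $C_N$, $N\ge1$, such that, for all small $a$ and all $x,z$,
$$c\,I\{|z|\le c\}\le p(x,z)\le C_Ne^{-N|z|}.$$
The same $c$ serves for the functions $U+s$, $|s|\le1$.

**(A2)** If $U_1=U_2$ near a compact set $F$, then the total variation distance between the two step laws at $x$ is negligible, uniformly in $x\in F$.

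A local algorithm is a *descent algorithm* if it also satisfies:

**(A3)** As $a\to0$, $\log E_x\exp\langle\xi,Z_0\rangle$ converges, uniformly on compact sets, to a continuous function $H_U(x,\xi)$. The mean step $h_U(x)=\nabla_\xi H_U(x,0)$ satisfies $\langle h_U,\nabla U\rangle<0$ wherever $\nabla U\ne0$.

By (A1), $H_U(x,\cdot)$ is the cumulant generating function of a law that dominates $cI\{|z|\le c\}dz$. It is therefore smooth and strictly convex, vanishes at $0$, and tends to infinity with $|\xi|$. By convexity, $\nabla_\xi H_U$ is jointly continuous.

Here are three examples. In the first two, $h$ and $\sigma$ are locally Lipschitz functions of $x$, $U(x)$, and finitely many derivatives of $U$ at $x$, and $\sigma$ is invertible.

* The diffusion (2), observed at multiples of $a=b^2$, is a local algorithm. Indeed, $Y(s)=(X(as)-x)/a$ solves $dY=h(x+aY)ds+\sigma(x+aY)d\tilde W$. The Gaussian bounds of Ref. 15 give (A1). The probability that $Y$ travels a distance of order $1/a$ in unit time is negligible, which gives (A2). Here $H_U=\langle h,\xi\rangle+|\sigma^T\xi|^2/2$.
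* The recursion (1) is local when $b^2=\theta a$ with $\theta>0$ fixed, and the $M_k$ are centered, i.i.d., independent of $\{W_k\}$, and have all exponential moments. Here $H_U=\langle h,\xi\rangle+\theta|\sigma^T\xi|^2/2+\log E\exp\langle\xi,M_0\rangle$.
* The Metropolis algorithm with Gaussian proposals of size $a$ and temperature $a$ is local.

We next describe selection. A *score* is a continuous function $S$ of $(U(m),\nabla^2U(m),\dots,\nabla^jU(m))$, for some $j\ge2$, defined whenever the Hessian is positive definite. We require that $S$ be nondecreasing in its first argument and not attain its infimum. Writing $u$ for the value and $Q$ for the Hessian, examples are

$$u,\qquad \operatorname{tr}Q,\qquad \det Q,\qquad u+\lambda\operatorname{tr}Q,\qquad u+\lambda\log\det Q\qquad(\lambda>0). \tag{4}$$

Let $\eta=\eta_a^U$ be the stationary law of (3), which exists and is unique by Lemma 3.1 below. Consider all $U\in\mathcal M$ that have exactly one local minimizer $m$ of least score, and all neighborhoods $O$ of $m$.

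* The algorithm *follows* $S$ if always $a\log\eta(O)\to0$. This is weaker than $\eta\to\delta_m$.
* It *enforces* $S$ if always $\limsup_{a\to0}a\log\eta(T\setminus O)<0$.

Write $[U]_x$ for the germ of $U\in\mathcal M$ at $x$. It has a base point $x$ and a value $U(x)$. It is *regular* if $\nabla U(x)\neq0$, and *minimal* if $x$ is a local minimizer. A change *inside* an open ball is a change on a compact subset of the ball.

**Lemma 2.1.**

(i) Any $U\in\mathcal M$ can be given any prescribed germ at $y$ by a change inside an arbitrarily small ball around $y$, the result being in $\mathcal M$.

(ii) This can be done without creating critical points if the old and new germs are regular with the same value. The same holds if both are minimal and the new value does not exceed the old one.

(iii) A minimal germ and a regular germ with a larger value and a different base point are germs of some $U\in\mathcal M$ with only one local minimizer.

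**Proof.** We use standard facts from Ref. 16, Chapters 6 and 8. For (i), glue with a cutoff function. Then remove degenerate critical points by an arbitrarily small perturbation supported in the punctured ball.

For (ii), take two regular germs, or two minimal germs, with the same base point and value. By the implicit function theorem or the Morse lemma, they differ by a local diffeomorphism. Since $d\ge2$, each normal form admits a reflection, so we may assume that this diffeomorphism preserves orientation. Its germ then extends to a diffeomorphism supported inside the ball, and we compose $U$ with it. To lower a minimum, first replace $U$ by $\chi\circ U$ on the component of $\{U<U(y)+\delta\}$ containing $y$. Here $\delta$ is small, $\chi'>0$, and $\chi(s)=s$ for $s\ge U(y)+\delta/2$.

For (iii), start from $u+\lambda\sum_i(1-\cos2\pi x_i)$, where $u$ is the smaller value and $\lambda>0$ is chosen so that the larger value is attained at a regular point. Move the minimizer and this point to the prescribed base points by a diffeomorphism of $T$, and apply (ii). □

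## 3. Estimates for the Stationary Laws

With $c$ as in (A1), put
$$\rho=ca/3,\qquad \kappa=c\operatorname{vol}B(0,c/3),\qquad L=L(U)=(3/c)\log(2/\kappa).$$
The letter $C$ denotes constants that may depend on $U$ but not on $a$.

**Lemma 3.1.** For small $a$, a local algorithm has a unique stationary law $\eta$. It has a density $q$ satisfying

$$q(y)\ge C^{-1}e^{-L|x-y|/a}q(x),\qquad q(x)\le Ca^{-d},\qquad x,y\in T. \tag{5}$$

The mean time to hit a fixed open ball is at most $e^{C/a}$, from any starting point.

**Proof.** By (A1),

$$P(x,B(y,\rho))\ge\kappa,\qquad\text{if }|x-y|\le2\rho. \tag{6}$$

Hence, any given ball of radius $\rho$ is occupied at time $n=\lceil\sqrt d/\rho\rceil$ with probability at least $\kappa^n$. This bounds the hitting time. One further step gives Doeblin's condition, so $\eta$ exists and is unique.

Let $\mu(x)=\eta(B(x,\rho))$. Stationarity and (6) give $\mu(y)\ge\kappa\mu(x)$ for $|x-y|\le\rho$. Therefore,
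$$\mu(y)\ge\kappa e^{-L|x-y|/a}\mu(x),\qquad x,y\in T.$$
Extend $\eta$ periodically to $R^d$. Since $1-\alpha\ge\kappa$, stationarity shows that it has the density
$$q(y)=\frac{a^{-d}}{1-\alpha(y)}\int_{R^d}p\big(x,(y-x)/a\big)\,\eta(dx).$$
Thus $q(y)\ge ca^{-d}\mu(y)$. For the reverse bound, cover $R^d$ by the balls $B(x_i,\rho)$ with $x_i=y+\rho i/\sqrt d$, $i\in Z^d$. Taking $N=L+1$ in (A1),
$$q(y)\le Ca^{-d}\sum_ie^{-(L+1)|x_i-y|/a}\mu(x_i)\le Ca^{-d}\mu(y).$$
These bounds imply (5). □

Fix a sequence of stepsizes tending to zero and a free ultrafilter on its indices. By (5) and $\int q=1$, the limits

$$V_U=\lim\,(-a\log q_a^U) \tag{7}$$

along the ultrafilter exist uniformly on $T$, for all $U\in\mathcal M$ at once. Each $V_U$ is $L(U)$-Lipschitz with minimum zero, and $-a\log\eta(O)\to\inf_OV_U$ for nonempty open $O$. We call the family $\{V_U\}$ a *limit* of the algorithm. If the stationary laws obey large deviation principles, there is only one limit, and $V_U$ is the rate function. In the proofs, one limit is fixed, and statements about small $a$ refer to its ultrafilter.

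The next lemma isolates the two sides of a small sphere from each other. Its constant does not depend on the functions $U_1,U_2$ away from the sphere.

**Lemma 3.2.** Let $\Sigma$ be a sphere of radius $r<1/2$, and let $D$ be its open interior or exterior. Suppose that $U_1,U_2\in\mathcal M$ agree near $\bar D$, and that both agree with $U\in\mathcal M$ near $\Sigma$. Then the oscillation of $V_{U_1}-V_{U_2}$ on $\bar D$ is at most $7L(U)r$.

**Proof.** Write $P_i,\eta_i,V_i$ for the objects attached to $U_i$, and take $\rho,\kappa,L$ from $U$. By (A2), inequality (6) holds for $P_i$ near $\Sigma$, with $\kappa/2$ in place of $\kappa$. Since $d\ge2$, any two points of $\Sigma$ are joined by an arc in $\Sigma$ of length at most $\pi r$. Chaining balls along this arc shows that $V_i$ oscillates by at most $\pi Lr$ on $\Sigma$. By symmetry, it remains to prove that

$$\max_{\bar D}(V_2-V_1)\le\max_\Sigma(V_2-V_1). \tag{8}$$

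Let $\lambda$ exceed the right-hand side, and put $\vartheta=e^{\lambda/a}$. Let
$$A=\{x\notin D:\operatorname{dist}(x,D)\le\delta\},$$
with $\delta$ so small that $U_1=U_2$ near $D\cup A$ and $V_2-V_1<\lambda$ on $A$. By (7), $\eta_1\le\vartheta\eta_2$ on $A$ for small $a$.

Let $\nu$ be the positive part of $\eta_1-\vartheta\eta_2$, restricted to $D$. Let $P_D$ be $P_1$ killed on leaving $D$. Subtracting the two stationarity equations gives $\nu\le\nu P_D+e$, where $e$ is the restriction to $D$ of
$$\vartheta\int_{D\cup A}\eta_2(dx)\,|P_1-P_2|(x,\cdot)+\int_{T\setminus(D\cup A)}\eta_1(dx)\,P_1(x,\cdot).$$
The first term has negligible mass by (A2). The second gives $D$ negligible mass by (A1), because it requires a jump longer than $\delta$. Iteration gives $\nu\le\sum_{n\ge0}eP_D^n$. By the hitting time bound of Lemma 3.1, $\nu(D)\le e(D)\exp(C/a)$, which is negligible.

For each ball $O\subset D$, we have $\eta_1(O)\le\vartheta\eta_2(O)+\nu(D)$. Hence $\inf_OV_1\ge\inf_OV_2-\lambda$. Shrinking $O$ proves (8). □

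The remaining two lemmas concern descent algorithms. If $\psi$ is Lipschitz on $T$ and continuously differentiable near a compact set $F$, then (A1) and (A3) give

$$e^{-\psi/a}Pe^{\psi/a}\to\exp H_U(\cdot,\nabla\psi),\qquad\text{uniformly on }F. \tag{9}$$

The first lemma is the familiar Hamilton–Jacobi equation for the quasipotential (Ref. 4).

**Lemma 3.3.** For a descent algorithm, $H_U(x,\nabla V_U(x))=0$ wherever $V_U$ is differentiable. If $\psi\in C^1(T)$ satisfies $H_U(x,\nabla\psi)=0$ everywhere, then $V_U-\psi$ is nonincreasing along every solution of $\dot x=\nabla_\xi H_U(x,\nabla\psi(x))$.

**Proof.** Let $V_U$ be differentiable at $x$. There is $\chi\in C^1(T)$ such that $V_U-\chi$ has a strict global minimum at $x$ (Ref. 17, Section 10.1). By (7), the probability measures proportional to $e^{\chi/a}\eta$ converge to $\delta_x$. By stationarity, $e^{-\chi/a}Pe^{\chi/a}$ has mean one under them. Now (9) gives the first claim.

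Let $v=\nabla_\xi H_U(\cdot,\nabla\psi)$ and $G=V_U-\psi$. Convexity and the first claim give $\langle v,\nabla G\rangle\le0$ a.e. Since $v$ is continuous and $G$ is Lipschitz, the mollifications $G_\epsilon$ satisfy $\langle v,\nabla G_\epsilon\rangle\le o(1)$ uniformly. Integrate along a solution and let $\epsilon\to0$. □

This equation also has constant solutions. To exclude them, we balance the probability flow across level sets.

**Lemma 3.4.** Consider a descent algorithm. Let $K\neq T$ be a component of $\{U\le u_2\}$, let $\min_KU\le u_1<u_2$, and suppose that $U$ has no critical value in $(u_1,u_2)$. Put
$$w(s)=\min\{V_U(x):x\in K,\ U(x)=s\}.$$
Let $u_1<s_1<s_2<u_2$ and $\lambda>0$. If $H_U(x,\lambda\nabla U(x))<0$ on $K\cap\{s_1\le U\le s_2\}$, then
$$w(s_2)-w(s_1)\ge\lambda(s_2-s_1).$$

**Proof.** Let $\tilde U=U$ on $K$ and $\tilde U=u_2$ elsewhere. This function is Lipschitz. Put
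$$f=\exp\big(\lambda\min\{s_2,\max\{s_1,\tilde U\}\}/a\big),$$
and fix a small $\epsilon>0$. For small $a$, we have the following bounds.

* On $\{\tilde U>s_2\}$, $Pf\le f$, because $f$ is maximal there.
* On $\{s_1+\epsilon\le\tilde U\le s_2\}$, $Pf\le(1-\delta)f$ for a fixed $\delta>0$. This follows from (9) and $f\le e^{\lambda\tilde U/a}+e^{\lambda s_1/a}$.
* On $\{|\tilde U-s_1|<\epsilon\}$, $Pf\le Ce^{\lambda(s_1+\epsilon)/a}$, by (A1).
* On $\{\tilde U\le s_1-\epsilon\}$, $Pf-f$ is negligible, again by (A1).

Since $\int(Pf-f)\,d\eta=0$, we obtain, up to a negligible term,
$$\delta\int_{s_1+\epsilon\le\tilde U\le s_2}f\,d\eta\le Ce^{\lambda(s_1+\epsilon)/a}\,\eta(|\tilde U-s_1|<\epsilon).$$
By (7), this implies
$$\lambda s_2-w(s_2)\le\lambda(s_1+\epsilon)-\inf_{|s-s_1|\le\epsilon}w(s).$$
Let $\epsilon\to0$, using the lower semicontinuity of $w$. □

## 4. Main Results

The key step is that the relative weight of two points cannot depend on the landscape between them.

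**Lemma 4.1.** Let a local algorithm follow a score $S$. If $U_1,U_2\in\mathcal M$ agree near two distinct points $y,y'$, then
$$V_{U_1}(y)-V_{U_1}(y')=V_{U_2}(y)-V_{U_2}(y').$$

**Proof.** Let $B,B'$ be balls of radius $r$ centered at $y,y'$. Take $r$ so small that their closures are disjoint and $U_1=U_2$ near both closures. Choose $z\in\partial B$ and $z'\in\partial B'$. Put
$$\epsilon=7L(U_1)r,\qquad J_i=V_{U_i}(z)-V_{U_i}(z').$$

We first build the probes. By Lemma 2.1(i), change $U_1$ and $U_2$ in the same way inside $B$ and $B'$, so that $y$ and $y'$ become local minimizers with value $0$. The two resulting functions have finitely many local minimizers. Let $s_0$ be the least of their scores. Then $s_0>\inf S$.

The arguments of $S$ whose first entry is at most $0$ form a convex set. By monotonicity, the infimum of $S$ on this set is $\inf S$. Hence $S$ takes every value $t\in(\inf S,s_0)$ on it. By Lemma 2.1(ii), we can give $y$ the score $t$ without creating critical points or affecting the other minimizers. Fix one such filling of $B$ for each $t$, and likewise one filling of $B'$ for each $t'\in(\inf S,s_0)$.

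Let $E(t)$ be the value of $V(z)-V(y)$ for the function obtained from $U_1$ by inserting only the filling $t$ in $B$. Define $E'(t')$ in the same way, using $B',z',y'$.

Now insert both fillings in $U_i$, and let $V$ be the limit (7) for the resulting function. Lemma 3.2, applied to the interiors of the balls, gives
$$|V(z)-V(y)-E(t)|\le\epsilon,\qquad |V(z')-V(y')-E'(t')|\le\epsilon.$$
Inserting the fillings one at a time, and applying Lemma 3.2 to the exteriors, gives
$$|V(z)-V(z')-J_i|\le2\epsilon.$$
Therefore,

$$\big|V(y)-V(y')-[J_i-E(t)+E'(t')]\big|\le4\epsilon. \tag{10}$$

If $t<t'$, then $y$ is the only minimizer of least score, so $V(y)=0\le V(y')$. If $t>t'$, the roles are reversed. Take $t<t'<t''$. Use (10) with $i=1$ for the pair $(t,t')$, and with $i=2$ for the pair $(t'',t')$. This gives
$$E(t)-E'(t')\ge J_1-4\epsilon,\qquad E'(t')-E(t'')\ge-J_2-4\epsilon.$$
Adding,
$$E(t)-E(t'')\ge J_1-J_2-8\epsilon,\qquad\text{whenever }t<t''.$$
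Divide a fixed interval $[t,t'']$ into $n$ parts and sum this inequality over the parts. We get $E(t)-E(t'')\ge n(J_1-J_2-8\epsilon)$ for every $n$. Hence $J_1-J_2\le8\epsilon$. Let $r\to0$, and then exchange $U_1$ and $U_2$. □

We can now prove the main theorem.

**Theorem 4.1.** Let $d\ge2$, and let a local algorithm follow some score. For each of its limits, there are a continuous nondecreasing function $\phi$ on the real line and a function $\mathcal R\ge0$ on germs, vanishing on minimal germs, such that

$$V_U(x)=\phi(U(x))-\phi(\min U)+\mathcal R([U]_x),\qquad U\in\mathcal M,\ x\in T. \tag{11}$$

If the constant $c$ in (A1) can be chosen uniformly on $C^1$-bounded subsets of $\mathcal M$, then $\mathcal R=0$. Conversely, a local algorithm all of whose limits have the form (11) follows the score $S=u$.

**Proof.** For germs $\gamma,\gamma'$ at distinct points $y,y'$, set
$$J(\gamma,\gamma')=V_U(y)-V_U(y'),$$
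where $U$ is any Morse function having both germs. This is well defined by Lemmas 2.1(i) and 4.1. Three germs at distinct points belong to a common $U$, so for such germs
$$J(\gamma,\gamma')+J(\gamma',\gamma'')=J(\gamma,\gamma'').$$
Fix a germ $\gamma_0$. Define $\Phi(\gamma)=J(\gamma,\zeta)+J(\zeta,\gamma_0)$, where the base point of $\zeta$ differs from those of $\gamma$ and $\gamma_0$. By the last identity, two choices of $\zeta$ with different base points give the same result. Hence all choices do. It follows that

$$V_U(x)=\Phi([U]_x)-\min_{x'}\Phi([U]_{x'}). \tag{12}$$

In particular, $x\mapsto\Phi([U]_x)$ is $L(U)$-Lipschitz.

Let $\gamma$ be minimal, and let $\gamma'$ be regular with a larger value and a different base point. Take $U$ as in Lemma 2.1(iii). Its only local minimizer has the least score, so $V_U$ vanishes there. Thus

$$\Phi(\gamma')\ge\Phi(\gamma). \tag{13}$$

By approximating with regular germs at nearby points, (13) extends to every $\gamma'$ with a larger value, and to every minimal $\gamma'$ with the same value. Hence $\Phi$ takes a common value $\phi(u)$ on all minimal germs with value $u$, and $\phi$ is nondecreasing.

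To prove continuity, take $U$ equal to $u+|x-y|^2$ near $y$. Let $|x-y|^2=2\delta$, with $\delta$ small. For $|s|\le1$, (13) and the last sentence of (A1) give
$$\phi(u+s+\delta)-\phi(u+s)\le\Phi([U+s]_x)-\Phi([U+s]_y)\le L(U)\sqrt{2\delta}.$$
So $\phi$ is continuous. By (13), the function
$$\mathcal R([U]_x)=\Phi([U]_x)-\phi(U(x))$$
is therefore nonnegative, and it vanishes on minimal germs. The minimum in (12) is then $\phi(\min U)$, which proves (11).

Suppose now that $c$ is uniform on $C^1$-bounded sets. Fix $U$ and $y$. Let $\chi$ be a cutoff supported in the open unit ball and equal to $1$ near $0$. The functions
$$U(x)+\chi\big((x-y)/r\big)\big(U(y)+|x-y|^2-U(x)\big)$$
are bounded in $C^1$ as $r\to0$, and have a minimal germ with value $U(y)$ at $y$. Perturb them into $\mathcal M$ as in Lemma 2.1(i). For $|z-y|=r$, we obtain $\Phi([U]_z)\le\phi(U(y))+Cr$, with $C$ independent of $r$. Letting $r\to0$ gives $\mathcal R([U]_y)=0$.

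Finally, (11) gives $V_U=0$ at every global minimizer. If this holds for all limits, the algorithm follows $S=u$. □

The uniformity condition holds in the first two examples of Section 2 whenever $h$ and $\sigma$ depend only on $(x,U,\nabla U)$. In general, the term $\mathcal R$ does occur, as the Langevin algorithm for $U+|\nabla U|^2$ shows. The theorem says that such a term can only raise barriers.

**Corollary 4.1.** If a local algorithm enforces a score, then a unique minimizer of least score is always a global minimizer. In particular, no local algorithm enforces any of the last four scores in (4).

**Proof.** An algorithm that enforces a score also follows it. By (11), no neighborhood of a global minimizer has exponentially small mass, which proves the first claim. For the second, take $U$ with exactly two local minimizers, of different values. By Lemma 2.1(ii), we can enlarge the Hessian at the global minimizer until the other one has the smaller score. □

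For descent algorithms, there is a criterion that can be checked by inspection.

**Theorem 4.2.** For a descent algorithm with $d\ge2$, the following are equivalent.

(a) It follows some score.

(b) For every $U\in\mathcal M$ with a unique global minimizer $x^*$, $\eta_a^U\to\delta_{x^*}$ as $a\to0$.

(c) There is a continuous function $\beta>0$ on the real line such that

$$H_U\big(x,\beta(U(x))\nabla U(x)\big)=0,\qquad U\in\mathcal M,\ x\in T. \tag{14}$$

(d) There is $\phi\in C^1$ with $\phi'>0$ such that, for every $U\in\mathcal M$,
$$-a\log q_a^U\to\phi(U)-\phi(\min U),\qquad\text{uniformly as }a\to0.$$

When these conditions hold, $\phi'=\beta$.

**Proof.** Clearly (d) implies (b), and (b) implies (a).

*(a) implies (c).* Take $\Phi$ and $\phi$ from the proof of Theorem 4.1. We first show that $\mathcal R=0$.

Let $[U]_y$ and $\gamma$ be regular germs with the same base point and value. By Lemma 2.1(ii), change $U$ inside a small ball $B(y,r)$ into a function $U'$ that has germ $\gamma$ at $y$ and no critical point in the closed ball. By (A3), a solution of $\dot x=h_{U'}(x)$ through $y$ reaches the boundary of the ball in both directions of time. By Lemma 3.3 with $\psi=0$, $V_{U'}$ is monotone along this solution. In view of (12), $\Phi(\gamma)$ lies between the extreme values of $\Phi([U]_z)$ over $|z-y|=r$. Letting $r\to0$ gives $\Phi(\gamma)=\Phi([U]_y)$. Thus, on regular germs, $\Phi$ is a function $F(x,u)$ of the base point and the value.

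Fix $(y,u)$, and let $U_\pm\in\mathcal M$ equal $u\pm(x_1-y_1)$ near $y$. The functions $x\mapsto F(x,U_\pm(x)+s)$, $|s|\le1$, are uniformly Lipschitz near $y$. Any two points close to $(y,u)$ can be joined by a segment in the graph of some $U_++s$, followed by a segment in the graph of some $U_-+s'$. The total length is at most a constant times their distance. Hence $F$ is locally Lipschitz.

Approaching a local minimizer with position $y$ and value $u$ through regular points now gives $F(y,u)=\phi(u)$. So $\phi$ is locally Lipschitz and, by continuity,
$$V_U=\phi(U)-\phi(\min U)\quad\text{on }T.$$

Given $u$, choose $U$ having $u$ as an attained regular value. By (A3), Lemma 3.4 applies on an interval around $u$, with some $\lambda>0$. Hence $\phi'>0$ wherever this derivative exists.

At a regular point $x$ of any $U$, the strictly convex function $\lambda\mapsto H_U(x,\lambda\nabla U(x))$ has exactly one positive zero $\beta_U(x)$, which is continuous in $x$. By Lemma 3.3, $\beta_U(x)=\phi'(U(x))$ whenever $\phi$ is differentiable at $U(x)$. Such values are dense, and $U$ is an open map near regular points. By continuity, $\beta_U(x)$ is a continuous function $\beta$ of $U(x)$ alone, the same for all $U$. This proves (14) at regular points. At critical points, (14) is trivial.

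*(c) implies (d).* Let $\phi'=\beta$. Fix any limit, and put $G=V_U-\phi(U)$. Since $\min V_U=0$, it suffices to show that $G$ is constant.

Let $v=\nabla_\xi H_U(\cdot,\beta(U)\nabla U)$. Strict convexity gives $\langle v,\nabla U\rangle>0$ at regular points. So $U$ decreases along solutions of $\dot x=-v(x)$, while $G$ does not decrease, by Lemma 3.3.

Let $A$ be the set where $G$ is maximal, and suppose that $A\neq T$. Let $x_0$ minimize $U$ on $\partial A$, and put $t=U(x_0)$. Choose $\delta>0$ so that $[t-\delta,t+\delta]$ contains no critical value other than possibly $t$.

The set $\{U<t\}$ has finitely many components. Each component $O$ misses $\partial A$, so it is contained in $A$ or disjoint from $A$. The same alternative holds for $\bar O$. Indeed, suppose that $z\in A\cap\partial O$. Take points of $O$ tending to $z$, and follow $-v$ from each down to the level $t-\delta$. A limit of the endpoints lies in $O\cap A$, so $\bar O\subset A$.

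Let $K_0$ be the component of $\{U\le t\}$ containing $x_0$. It is either the single point $x_0$ or a finite union of closures $\bar O$. Since it is connected and meets $A$, it lies in $A$. In particular, $t<\max U$.

Decrease $\delta$ so that the component $K$ of $\{U\le t+\delta\}$ containing $K_0$ satisfies $K\neq T$ and $K\cap\{U\le t\}=K_0$. By (14) and strict convexity, Lemma 3.4 applies on each $[s_1,s_2]\subset(t,t+\delta)$, with any positive $\lambda<\min_{[s_1,s_2]}\beta$. Summing over fine partitions shows that
$$w(s)-\phi(s)=\min\{G(x):x\in K,\ U(x)=s\}$$
is nondecreasing on $(t,t+\delta)$. It tends to $\max G$ as $s\downarrow t$, because $K_0\subset A$. Hence $K\cap\{U<t+\delta\}\subset A$. This set is a neighborhood of $x_0$, which contradicts $x_0\in\partial A$. □

This settles, on the torus, which versions of the proposal in Ref. 1 keep the global guarantee.

**Corollary 4.2.** Let $h$ and $\sigma$ be as in Section 2, with $\langle h,\nabla U\rangle<0$ at regular points.

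(i) The diffusion (2) has property (b) as $b\to0$ if, and only if, there is a continuous $\beta>0$ such that, for all $U$,
$$-2\langle h,\nabla U\rangle=\beta(U)\,|\sigma^T\nabla U|^2.$$
For $h=-f(|\nabla U|)\nabla U$ and $\sigma=s(|\nabla U|)I$, with $f,s>0$, this means that $f/s^2$ is constant.

(ii) The recursion (1) of Section 2, with $b^2=\theta a$, $h=-\nabla U$, and $\sigma=I$, has property (b) if, and only if, $M_0$ is Gaussian with covariance a nonnegative multiple of $I$.

**Proof.** Substitute the formulas for $H_U$ in (14), noting that every pair of a value and a gradient occurs. In (ii), the identity can be satisfied exactly when $\log E\exp\langle\xi,M_0\rangle$ is a multiple of $|\xi|^2$. □

Thus, adapting only a scalar noise level to the size of the gradient destroys the guarantee, and so does clipping the gradient at a fixed noise level. Matching the drift to the noise, as in Ref. 9, restores it. We show next that this yields no gain in the exponent.

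**Theorem 4.3.** Let a local algorithm follow some score. Fix a limit, and let $\phi$ be as in (11). Let $m$ be a local minimizer of $U\in\mathcal M$, let $\ell>U(m)$, and let $\tau$ be the exit time from the component $K$ of $\{U<\ell\}$ containing $m$. Then, along this limit and uniformly in $n$,

$$P_m(\tau\le n)\le n\exp\{-[\phi(\ell)-\phi(U(m))-o(1)]/a\}. \tag{15}$$

**Proof.** We may assume that $K\neq T$. By (A1) and (5), the absolutely continuous part of $P(m,\cdot)$ has density at most
$$Ca^{-d}e^{-L|y-m|/a}\le Ca^{-d}q(y)/q(m).$$
Decompose according to the time of the first move, and use $\eta P=\eta$ and $\alpha(m)\le1-\kappa$. For every $k$, this gives
$$P^k(m,\cdot)\le\delta_m+Ca^{-d}q(m)^{-1}\eta.$$

Let $A$ be the closed $\delta$-neighborhood of $\partial K$, with $\delta$ so small that $m\notin A$. To leave $K$, the chain must visit $A$ or make a jump longer than $\delta$. The latter has negligible probability at each step. Hence
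$$P_m(\tau\le n)\le n\exp\{-[\min_AV_U-V_U(m)-o(1)]/a\}.$$
By (11), $V_U-V_U(m)\ge\phi(\ell)-\phi(U(m))$ on $\partial K$. Let $\delta\to0$. □

Let $U\in\mathcal M$ have a unique global minimizer $x^*$ and at least one other local minimizer. For each such minimizer $m$, let $\ell(m)$ be the infimum, over paths from $m$ to $x^*$, of the maximum of $U$ along the path. Define the gap and the critical depth by
$$\Delta=\min_{m\ne x^*}\,[U(m)-U(x^*)],\qquad \Gamma=\max_{m\ne x^*}\,[\ell(m)-U(m)].$$
The worst-case probability of failing to beat the second-best local minimum after $n$ steps is
$$\varepsilon_a(n)=\sup_xP_x\big(U(X_n)\ge U(x^*)+\Delta\big).$$

**Corollary 4.3.** Let a local algorithm enforce the score $S=u$, and suppose that $P_a^{U+s}=P_a^U$ for all $U$ and all constants $s$. For every $U$ as above, and all sequences $a_j\to0$ and $n_j$ with $\varepsilon_{a_j}(n_j)\to0$,

$$\limsup_{j\to\infty}\frac{\log(1/\varepsilon_{a_j}(n_j))}{\log n_j}\le\frac{\Delta}{\Gamma}. \tag{16}$$

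**Proof.** Pass to a subsequence attaining the upper limit, and fix a limit of the algorithm along it. Any two numbers $u,u'$ are values of local minimizers of some Morse function. Since adding a constant does not change the limit (7), formula (11) gives
$$\phi(u+s)-\phi(u'+s)=\phi(u)-\phi(u').$$
So $\phi$ is affine. Its slope $\beta$ is positive, because nonglobal minimizers have exponentially small weight.

By stationarity and (11) at the second-best minimizer,
$$\varepsilon_a(n)\ge\eta\big(U\ge U(x^*)+\Delta\big)\ge e^{-(\beta\Delta+o(1))/a}.$$
Now let $m$ attain $\Gamma$. The component of $\{U<\ell(m)\}$ containing $m$ does not contain $x^*$, so $U\ge U(x^*)+\Delta$ on it. By (15), $\varepsilon_a(n)\le1/2$ requires $n\ge e^{(\beta\Gamma-o(1))/a}$. Dividing the logarithms gives (16). □

**Remark 4.1.** The Langevin diffusion attains equality in (16). Its spectral gap is $\exp\{-(2\Gamma+o(1))/b^2\}$ (Ref. 11), and its stationary failure probability is $\exp\{-(2\Delta+o(1))/b^2\}$. It is therefore optimal, on each landscape separately, in the class of Corollary 4.3.

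Invariance under additive constants cannot be dropped. The Langevin algorithm for $-e^{-\lambda U}$ has exponent at least $e^{\lambda\Delta}-1$. This is the known acceleration by concave distortion (Ref. 18; see also Ref. 10). Theorems 4.1 and 4.3 show that, for local algorithms enforcing $S=u$, such a change of scale in the values is the only source of improvement in the exponent.

**Remark 4.2.** The results concern the exponential scale in $1/a$. They leave room for gains in prefactors, and for curvature to affect the weights of minima with equal values (Refs. 19 and 20). They also allow a rule that violates (14) to succeed on a restricted family of objectives.

The assumptions exclude persistent memory such as momentum, interacting populations, and heavy-tailed jumps. They also exclude noise that stays of order one on part of the space, as in the algebraically convergent method of Ref. 21. The proofs use $d\ge2$ in Lemmas 2.1 and 3.2, and we make no claim for $d=1$.
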